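\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ca}{C_{\rm a}}
\newcommand{\Cb}{C_{\rm b}}
\newcommand{\Cc}{C_{\rm c}}
\newcommand{\Nc}{N_{\rm c}}
\newcommand{\Pic}{\Pi_{\rm c}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\wmin}{w^{\rm AWGN}_{\min}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Critical Permeability Rate of 3-Dimensional Turbo Codes With Primitive Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how many parity bits must pass through the patch of a 3-dimensional turbo code (3D-TC) before the code can be asymptotically good. We consider terminated 3D-TCs of nominal rate $1/3$ and input length $K$ with the patch $1/(1+D^2)$, and we optimize over all puncturing patterns and interleaver pairs. The outer encoders have a primitive feedback polynomial of degree $\nu\geq2$ and a different feedforward polynomial of degree $\nu$ with constant term $1$. We show that the permeability rate $\lambda$ has the sharp threshold $\lambda^*=1/(2^\nu+2)$, which is $1/10$ for the standard $8$-state encoder. Below $\lambda^*$, the minimum distance, the stopping distance, and the minimum pseudoweight on the Gaussian channel are always $O(\ln K)$. Above $\lambda^*$, the best minimum and stopping distances are linear in $K$, and at $\lambda^*$ they are $K^{1/3+o(1)}$. In both of these cases, the minimum pseudoweight can exceed every power of $\ln K$. Furthermore, we determine the best minimum and stopping distances up to logarithmic factors, uniformly for $\lambda$ near $\lambda^*$. In particular, their growth rate coefficients vanish as $(\lambda-\lambda^*)^{2+o(1)}$.
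\end{abstract}

\begin{IEEEkeywords}
3-dimensional turbo codes, even covers, interleaver design, minimum distance, permeability rate, pseudoweight, stopping distance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{urbo} codes \cite{ber93} with two constituent encoders have a minimum distance $\dmin$ that is at most logarithmic in the block length, whatever the interleaver \cite{bre04}. The 3-dimensional turbo code (3D-TC) of Berrou \emph{et al.} \cite{ber09} addresses this weakness by sending a fraction $\lambda$ of the parity bits, the \emph{permeability rate}, through a rate-$1$ post-encoder called the \emph{patch}. Raising $\lambda$ costs performance in the waterfall region, so one would like to keep it small. A similar trade-off appears for tuned turbo codes \cite{kol12}.

Rosnes and Graell i Amat \cite{ros11} evaluated the spectral shape of 3D-TC ensembles with uniform interleavers and random puncturing patterns. They found numerical evidence of linear distance growth for $\lambda$ down to $1/4$, and no linear growth for $\lambda=1/8$. Stopping sets were studied in \cite{gra10}. Rosnes, Helmling, and Graell i Amat \cite{ros14} described the pseudocodewords of linear programming (LP) decoding of 3D-TCs. With $\lambda=1/4$ held fixed, they searched for good interleaver pairs and compared $\dmin$, the stopping distance $\hmin$, and the minimum additive white Gaussian noise (AWGN) pseudoweight $\wmin$.

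In this work, we ask how small $\lambda$ can be made before no such search, even with a free choice of the puncturing pattern, can beat the logarithmic growth of a conventional turbo code. For terminated rate-$1/3$ codes with the encoders of \cite{ros14}, the answer is $1/10$, and it is the same for all three parameters. With $K$ the input length, the best $\dmin$ and $\hmin$ are
\[
\begin{cases}
O(\ln K), & \text{if }\lambda<1/10\\
K^{1/3+o(1)}, & \text{if }\lambda=1/10\\
\Theta(K), & \text{if }\lambda>1/10.
\end{cases}
\]
The best $\wmin$ is $O(\ln K)$ in the first case, and at least $\exp(c\sqrt{\ln K})$, $c>0$, in the other two. In particular, the regular patterns with $\lambda=1/8$ and $\lambda=1/9$ give asymptotically good codes when the interleavers are suitably structured. We also show that, up to logarithmic factors, the transition takes place in a window of width $K^{-1/3}$ and the relative distance above it is quadratic in $\lambda-1/10$. The results hold for all the $2^\nu$-state encoders with primitive feedback specified in Section~\ref{sec:scheme}, with $1/(2^\nu+2)$ in place of $1/10$.

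The closest earlier work is that of Otmani, Tillich, and Andriyanova \cite{otm07} and Andriyanova and Tillich \cite{and12} on the \emph{graph of codewords of partial weight $2$} of a sparse-graph code. They showed that an average degree bounded away from $2$ from above forces a logarithmic $\dmin$, and in \cite{and12} codes are designed by arranging this graph as a union of small trees. We use both ideas. Tillich and Z\'emor \cite{til06} found polynomial distance growth for low-density parity-check codes in the boundary case of average degree $2$. The method of bounding $\dmin$ by cutting a trellis into cells and finding a dependency among the cells goes back to \cite{bre04} and to Bazzi, Mahdian, and Spielman \cite{baz09}. What is new here is the exact threshold over all puncturing patterns, the proof that it is attained for stopping sets and pseudocodewords as well as for codewords, and the nearly matching bounds across the transition.

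Section~\ref{sec:scheme} fixes the model. Upper bounds valid for every pattern and every interleaver pair are derived in Section~\ref{sec:upper}. In Section~\ref{sec:ensemble}, we construct and analyze a structured interleaver ensemble. The two are combined in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the appendices.

\section{Coding Scheme}\label{sec:scheme}

An information word of length $K$ is encoded by $\Ca$ and, after the interleaver $\Pi$, by $\Cb$. Both outer encoders have the generator $g_1(D)/g_0(D)$. Throughout the paper, $g_0$ is primitive of degree $\nu\geq2$, and $g_1\neq g_0$ has degree $\nu$ and constant term $1$. The \emph{standard encoder} is $(1+D+D^3)/(1+D^2+D^3)$, as in \cite{ros11,ros14}.

The puncturing pattern is a pair of arbitrary sets $H_{\rm a},H_{\rm b}\subseteq\{0,\dots,K-1\}$ of \emph{hidden} parity positions, with $|H_{\rm a}|+|H_{\rm b}|=\Nc=2\lambda K$. The pattern is \emph{regular} if both sets consist of the multiples of some integer $r$. The hidden parity bits are permuted by $\Pic$ and encoded by the patch $\Cc$, with generator $1/(1+D^2)$. The information bits, the remaining parity bits, and the patch output are transmitted, $3K$ bits in all. All three trellises must start and end in the zero state, so the code has dimension at least $K-2\nu-2$.

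Regard each constituent codeword as its input together with its output. Take three nonnegative real combinations of constituent codewords, one for each encoder, that agree on the information bits and on the hidden bits. The restriction $\bom$ to the transmitted positions is a \emph{pseudocodeword}. These vectors form the fundamental cone of LP decoding, as one sees by decomposing the flows in \cite[Lem.~2]{ros14} into paths. By \cite[Prop.~3]{ros14}, their supports are exactly the stopping sets. Thus, $\hmin$ is the smallest support size of a nonzero $\bom$, while $\wmin$ is the smallest value of $\|\bom\|_1^2/\|\bom\|_2^2$. We have
\[
\wmin\leq\hmin\leq\dmin.
\]

Define
\[
P=2^\nu-1,\quad \theta=2^{\nu-1}+1,\quad \lambda^*=\frac1{2\theta},\quad \eps=\frac{\lambda}{\lambda^*}-1
\]
so that $\theta\Nc=(1+\eps)K$. The polynomial $g_0+g_1$ is nonzero, has degree less than $\nu$, and has no constant term. Therefore,
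\[
g_1(D)/g_0(D)=1+\sum_{t\geq0}s_tD^t
\]
where $(s_t)$ is a maximal-length sequence with $s_0=0$. It has period $P$ and contains $\theta-1$ ones per period. For the standard encoder, one period is $0111001$.

A weight-$2$ input $D^t+D^{t'}$, $t<t'$, returns an outer encoder to the zero state if and only if $t\equiv t'\pmod P$. In that case, its parity bit at position $j$ is
\begin{equation}\label{eq:pair}
\begin{cases}
1, & \text{if }j\in\{t,t'\}\\
s_{j-t}, & \text{if }t<j<t'\\
0, & \text{otherwise.}
\end{cases}
\end{equation}

We always assume that $K$ is sufficiently large. The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the outer encoder.

\section{Upper Bounds on the Minimum Distance}\label{sec:upper}

In each outer encoder and each residue class modulo $P$, list the nonhidden positions in increasing order. Two consecutive entries $t<t'$ form a \emph{link} of \emph{length} $t'-t$. A hidden position $j$ of the same encoder \emph{cuts} the link if $t<j<t'$ and $s_{j-t}=1$. By \eqref{eq:pair}, the cutting positions are exactly the hidden ones produced by the input $D^t+D^{t'}$. A link that is not cut is \emph{free}.

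Let $n_0$, $n_1$, and $n_2$ count the links, in both encoders together, that are cut zero times, once, and at least twice. A hidden position lies inside at most one link of each residue class, so it cuts at most $\theta-1$ links. Hence,
\begin{align*}
n_0+n_1+n_2&\geq2K-\Nc-2P\\
n_1+2n_2&\leq(\theta-1)\Nc
\end{align*}
from which
\begin{align}
n_0&\geq 2K-\theta\Nc-2P=(1-\eps)K-2P\label{eq:n0}\\
2n_0+n_1&\geq4K-(\theta+1)\Nc-4P.\label{eq:n1}
\end{align}
Inequality \eqref{eq:n0} explains the value of $\lambda^*$. Below it, the free links outnumber the information bits and must close short cycles. Near $\lambda^*$, we also use the links that are cut once, by means of the following lemma.

An \emph{even cover} in a family of triples is a nonempty subfamily in which, for each of the three coordinates, every value occurs an even number of times.

\begin{lemma}\label{lem:cover}
There are absolute constants $\Delta_0$ and $C$ such that every family of $\Delta n$ triples from $\{1,\dots,n\}^3$, with repetitions allowed and $\Delta_0\leq\Delta\leq n/3$, contains an even cover of size at most $C(\ln n+n\Delta^{-2}\ln^2\Delta)$.
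\end{lemma}

This is a form of the hypergraph Moore bound, and we claim no novelty for it. That bound was proved up to logarithmic factors in \cite{gur22,hsi22}, and in sharp form in \cite{ban26,sch26}. Appendix~\ref{app:cover} gives a short proof of the version we need, following the pruned Kikuchi graph method of Hsieh, Kothari, and Mohanty \cite{hsi22}.

\begin{proposition}\label{prop:upper}
There is a constant $T_0$ such that the following statements hold for every puncturing pattern and every pair $(\Pi,\Pic)$.
\begin{enumerate}
\item If $\eps<0$, then $\dmin\leq C|\eps|^{-1}\ln K$.
\item If $T$ is an integer with $T_0\leq T\leq K^{1/3}$ and $\eps\leq1/T$, then
\[
\dmin\leq C\left(T\ln K+KT^{-2}\ln^2T\right).
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

For fixed $\lambda<\lambda^*$, the codeword found in the proof sends only zeros to the patch. The logarithmic bound therefore holds for any linear patch.

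\section{A Structured Interleaver Ensemble}\label{sec:ensemble}

In this section, $H_{\rm a}=H_{\rm b}=H$.

\subsection{Classes and Traces}

Call two input positions $t,t'$ of an outer encoder \emph{equivalent} if the input $D^t+D^{t'}$ is terminated and its parity vanishes on $H$. By linearity, this is an equivalence relation. Its \emph{classes} are the clusters of \cite{and12}. By \eqref{eq:pair}, each hidden position is a singleton class, and two other positions are equivalent if and only if a path of free links joins them.

A class is \emph{large} if it is not a singleton. In one encoder, let $\kappa_1$ and $\kappa_2$ be the numbers of singleton and large classes, and let $\kappa_3$ be the number of classes of size at least $3$. Put
\[
\kappa=\kappa_1+\kappa_2\quad\text{and}\quad\mu=2\kappa-K.
\]

\begin{lemma}\label{lem:classes}
If consecutive elements of $H$ differ by more than $P$, then $\mu=\eps K+O(1)$.
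\end{lemma}
\begin{IEEEproof}
One encoder has $K-|H|-P$ links. Each has length $P$, or length $2P$ and a hidden midpoint. In both cases it contains at most one hidden position, so it is cut at most once. A hidden position at distance at least $2P$ from both ends of the block cuts exactly $\theta-1$ links. This leaves $K-\theta|H|+O(1)$ free links. They form disjoint paths, so $\kappa=\theta|H|+O(1)$. Finally, $2\theta|H|=(1+\eps)K$.
\end{IEEEproof}

\begin{example}
For the standard encoder and the regular pattern with $r=10$, the classes away from the ends of the block are the translates by multiples of $10$ of
\[
\{0\},\quad\{4\},\quad\{1,8\},\quad\{5,12,19\},\quad\{6,13,27\}.
\]
There are five classes per ten positions, so $\mu=O(1)$.
\end{example}

We say that $H$ is \emph{$R$-admissible} if
\begin{enumerate}
\item every $R$ consecutive positions contain an element of $H$ from each residue class modulo $P$, and
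\item either $\kappa_2=0$ or $\kappa_2\geq K/R$.
\end{enumerate}
In the rest of this section, and in Appendices~\ref{app:stop} and~\ref{app:pseudo}, $H$ is $R$-admissible and constants may depend on $R$.

Since $g_0$ and $g_1$ are coprime, the zero-input response from a nonzero state is a nonzero $P$-periodic sequence. Condition 1 therefore has the following consequence.
\begin{itemize}
\item[($*$)] If an outer encoder in a nonzero state receives $R$ consecutive zeros, it emits a one at a hidden position during that time.
\end{itemize}
In particular, equivalent positions differ by at most $R$, and a class has at most $R$ elements. Also, $\kappa_1\geq|H|\geq K/R$.

An \emph{item} is a class or a hidden parity bit of one of the two outer encoders. The \emph{location} of a class is its first position, and that of a hidden bit is its position. The \emph{trellis distance} between two items is the absolute difference of their locations if they belong to the same encoder, and is infinite otherwise. The \emph{trace} of a codeword of $\Ca$ or $\Cb$ consists of the classes on which its input has odd weight and the hidden bits at which its parity is one.

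\begin{lemma}\label{lem:trace}
Every trace is a disjoint union of sets, each of which contains at least three items, including at least two classes, and has consecutive locations at most $R$ apart.
\end{lemma}
\begin{IEEEproof}
Replace the input by the word that has ones exactly at the locations of the odd classes. The two inputs differ by a sum of pairs of equivalent positions. Hence, the new input is terminated and has the same trace.

Split its trellis path into error events, i.e., excursions from the zero state, and split the trace accordingly. Each event has at least two input ones, and these represent distinct classes. If there are exactly two, they are not equivalent, so the event also has a hidden one. The bound on consecutive locations follows from ($*$).
\end{IEEEproof}

\subsection{Constructing $\Pi$ and $\Pic$ From a Base Graph}

The \emph{skeleton} $\Sigma$ of the code is a multigraph on the items. The $i$th information bit gives an edge between the class of $i$ in $\Ca$ and the class of $\Pi(i)$ in $\Cb$. The $j$th patch output, $0\leq j<\Nc-2$, gives an edge between the hidden bits that enter the patch at times $j$ and $j+2$. The last two patch outputs are zero by termination.

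Thus, $\Sigma$ consists of two paths on the hidden bits and a bipartite graph on the classes. The latter has $\mu$ more vertices than edges. Conversely, every bipartite graph in which the degree of each class equals its size comes from some $\Pi$.

We start from a directed graph $B_0$ on $\kappa_2$ nodes, of one of two types.

\emph{Type I} requires $\mu\geq1$. Here, $B_0$ is a union of $\min\{\mu,\kappa_2\}$ disjoint directed paths of sizes as equal as possible. It is empty if $\kappa_2=0$.

\emph{Type II} requires a power of two $\xi$ with
\begin{equation}\label{eq:xi}
\max\{|\mu|,K^{2/3}\}\leq\xi\leq K/(8R^2).
\end{equation}
The sum of $|X|-2$ over the classes $X$ of one encoder is $-\mu$, so
\[
\kappa_2\geq\kappa_3\geq(\kappa_1-\mu)/R\geq K/(2R^2)\geq4\xi.
\]
By a theorem of Erd\H{o}s and Sachs \cite{erd63}, \cite{big98}, a cycle on $2\xi$ vertices can be completed by a perfect matching to a cubic graph of girth at least $\log_2\xi$. Such graphs were used for interleaver design in \cite{fel02}. Subdivide the cycle edges, as evenly as possible, until there are $\kappa_2$ nodes. Orient the cycle cyclically and the $\xi$ matching edges arbitrarily. The result is $B_0$.

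For both types, the number $a$ of arcs satisfies $a\geq\kappa_2-\mu$. The ensemble is obtained as follows.
\begin{enumerate}
\item Place one large class of $\Ca$ at each node of $B_0$. The nodes of in-degree $2$ first receive distinct classes of size at least $3$, uniformly at random. The other large classes go to the other nodes by a uniform bijection. Do the same, independently, for $\Cb$, using out-degrees.
\item Join the two classes at each node by an edge. For each arc $v\to v'$, join the $\Cb$-class at $v$ to the $\Ca$-class at $v'$.
\item Raise the degree of each large class to its size by attaching pendant edges, whose free ends are \emph{slots} at the same node. This creates $K-\kappa_1-\kappa_2-a\leq\kappa_1$ slots on each side. Add new isolated nodes, each holding one edge with a slot at both ends, until each side has $\kappa_1$ slots.
\item On each side, fill the slots with the singleton classes by a uniform bijection. Let $\Pi$ be any interleaver with the resulting graph.
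\item Choose $\Pic$ uniformly at random.
\end{enumerate}

The \emph{base graph} $B$ is the undirected disjoint union of $B_0$, the isolated nodes of step 3, and the two paths on the even and odd input times of the patch. It is deterministic and has at most $3K$ nodes. Let $\varphi(\alpha)$ be the random node at which the item $\alpha$ is placed.

The items at one node form a tree in $\Sigma$ with at most $2R$ vertices, and contracting these trees gives $B$. Consequently, $\varphi$ does not increase distances, and the girth of $\Sigma$ is at least that of $B$.

\subsection{Stopping Distance and Minimum Pseudoweight Analysis}

Let $Z(h)$ be the largest number of nodes of $B$ at distance exactly $\rho$ from one node, over all nodes and all $0\leq\rho\leq h$.

\begin{lemma}\label{lem:stop}
Let $h\in[1,K]$ be smaller than the girth of $B$. Let $T\geq1$, and suppose that either $T\geq h$ or every component of $B_0$ has diameter at most $T$. Then,
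\[
\Pr(\hmin\leq h)\leq\sum_{n\geq3}\left(C\,Z(h)\left(\frac{T^2h}{K}\right)^{1/6}\right)^{n}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stop}.
\end{IEEEproof}

\begin{lemma}\label{lem:pseudo}
If $B$ has girth greater than $K^{1/4}$ and $Z(K^{1/3})=O(1)$, then $\wmin\geq\exp(c\sqrt{\ln K})$ with probability $1-o(1)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pseudo}.
\end{IEEEproof}

\begin{proposition}\label{prop:lower}
Let $H$ be $R$-admissible.
\begin{enumerate}
\item If $\mu\geq1$, some interleaver pair gives $\hmin\geq c\mu^2/K$.
\item If a power of two $\xi$ satisfies \eqref{eq:xi}, some interleaver pair gives $\hmin\geq c(K/\xi)\ln(2\xi^3/K^2)$.
\end{enumerate}
In part 1, and in part 2 when $\xi\leq4K^{2/3}$, the pair can be chosen so that also $\wmin\geq\exp(c\sqrt{\ln K})$.
\end{proposition}
\begin{IEEEproof}
Let $\gamma>0$ be a small constant. In each case we choose $h$ so that the sum in Lemma~\ref{lem:stop} is at most $1/2$. If $h<1$, then $\hmin>h$ holds trivially.

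For part 1, use type I. The graph $B$ is a union of paths, so $Z\leq2$. Take $T=K/\mu$ and $h=\gamma K/T^2$.

For part 2, use type II and put $Q=\lfloor\kappa_2/(2\xi)\rfloor$. Then, $Q\geq2$ and $cK/\xi\leq Q\leq K/\xi$. In any cycle of the cubic graph, at least half of the edges are subdivided into paths of length at least $Q$. Hence, $B$ has girth at least $\frac13Q\log_2K$. Any $Q$ consecutive nodes of a nonbacktracking walk include at most two of degree $3$, so $Z(h)\leq12\cdot4^{h/Q}$.

Put $y=2K/Q^3\geq2\xi^3/K^2\geq2$ and $T=h=\gamma Q\ln y$. For small $\gamma$, this $h$ is below the girth, and
\[
Z(h)\left(\frac{h^3}{K}\right)^{1/6}\leq12\,y^{\gamma\ln4}\left(\frac{2\gamma^3\ln^3y}{y}\right)^{1/6}.
\]
The right-hand side tends to zero with $\gamma$, uniformly in $y\geq2$.

The hypotheses of Lemma~\ref{lem:pseudo} hold for type I, and for type II when $Q\geq cK^{1/3}$. This gives the last statement.
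\end{IEEEproof}

\section{The Critical Permeability Rate}\label{sec:main}

Let $d^*$ and $h^*$ be the largest values of $\dmin$ and $\hmin$ over all puncturing patterns with $\Nc=2\lambda K$ and all interleaver pairs. In the first theorem, $\lambda$ may depend on $K$.

\begin{theorem}\label{thm:window}
For the coding scheme of Section~\ref{sec:scheme}, there are constants $\eps_0,c,C>0$ such that the following holds whenever $K$ is large, $\lambda K$ is an integer, and $\lambda=(1+\eps)/(2^\nu+2)$ with $|\eps|\leq\eps_0$.
\begin{enumerate}
\item If $\eps\leq-K^{-1/3}$, then
\[
c\,\frac{\ln(2|\eps|^3K)}{|\eps|}\leq h^*\leq d^*\leq C\,\frac{\ln K}{|\eps|}.
\]
\item If $|\eps|\leq K^{-1/3}$, then
\[
cK^{1/3}\leq h^*\leq d^*\leq CK^{1/3}\ln^2K.
\]
\item If $\eps\geq K^{-1/3}$, then
\[
c\,\eps^2K\leq h^*\leq d^*\leq C\eps^2K\ln^2(1/\eps).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first upper bound is part 1 of Proposition~\ref{prop:upper}. The other two follow from part 2, with $T=\lfloor K^{1/3}\rfloor$ and $T=\lfloor1/\eps\rfloor$, respectively. In the last case the term $T\ln K$ is absorbed, because $\eps^3K\geq1$ gives
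\[
\ln K=\ln(\eps^3K)+3\ln(1/\eps)\leq C\eps^3K\ln(1/\eps).
\]

For the lower bounds, note that $1/\lambda^*=P+3$. If $\eps_0$ is small, there is a set $H$ of size $\lambda K$ that starts at $0$, ends at $K-2$ or $K-1$, and has spacing $P+2$ up to some point and spacing $P+4$ afterwards. Since $P$ is odd, any $2P$ consecutive elements of $H$ meet all residue classes modulo $P$. The classes therefore have bounded size. By Lemma~\ref{lem:classes}, $\mu=\eps K+O(1)$, so $\kappa\leq3K/4$ and $\kappa_2\geq cK$. Thus, $H$ is $R$-admissible with $R$ depending only on $\nu$.

In case 3, apply part 1 of Proposition~\ref{prop:lower}. In cases 1 and 2, apply part 2, taking for $\xi$ the least power of two that is at least $2\max\{|\eps|K,K^{2/3}\}$. This choice satisfies \eqref{eq:xi} when $\eps_0$ is small.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Consider the coding scheme of Section~\ref{sec:scheme} with fixed $\lambda\in(0,1]$ and $\Nc=2\lfloor\lambda K\rfloor$. Let $\lambda^*=1/(2^\nu+2)$. The following holds for all large $K$, with constants that may depend on $\lambda$.
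\begin{enumerate}
\item If $\lambda<\lambda^*$, every code has $\wmin\leq\hmin\leq\dmin\leq C\ln K$.
\item If $\lambda=\lambda^*$, every code has $\dmin\leq CK^{1/3}\ln^2K$, and some code has $\hmin\geq cK^{1/3}$.
\item If $\lambda>\lambda^*$, some code has $\dmin\geq\hmin\geq cK$.
\end{enumerate}
In parts 2 and 3, the code can be chosen so that also $\wmin\geq\exp(c\sqrt{\ln K})$.
\end{theorem}
\begin{IEEEproof}
Rounding changes $\eps$ by $O(1/K)$. Part 1 follows from Proposition~\ref{prop:upper}. Part 2 is case 2 of Theorem~\ref{thm:window}, whose proof uses $\xi\leq4K^{2/3}$.

For part 3, it suffices by Proposition~\ref{prop:lower} to find a set $H$ of size $\lfloor\lambda K\rfloor$ that has $\mu\geq cK$ and is admissible for a constant $R$. If $\lambda=1$, then $\kappa_2=0$ and $\mu=K$. Otherwise, start from the set used in Theorem~\ref{thm:window} for a fixed rate slightly above $\lambda^*$ and at most $\lambda$. Each of its gaps contains a free link $(t,t+P)$. Reserve $\Theta(K)$ of the intervals $[t,t+P]$, covering at most $(1-\lambda)K$ positions in total. Add hidden positions outside these intervals until the required size is reached.

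Adding hidden positions only refines the classes, so $\mu$ does not decrease, and the first admissibility condition is preserved. The reserved links remain free and the classes have bounded size, so $\kappa_2\geq cK$.

The pseudoweight statement follows from Proposition~\ref{prop:lower}.
\end{IEEEproof}

For the standard encoder, the behavior at the threshold is already attained by a regular pattern.

\begin{corollary}
Consider the standard encoder and the regular pattern with $\lambda=1/r$.
\begin{enumerate}
\item If $r\geq11$, every interleaver pair gives $\dmin=O(\ln K)$.
\item If $r=10$, the best $\dmin$ and $\hmin$ are $K^{1/3+o(1)}$.
\item If $r\in\{8,9\}$, some interleaver pair gives $\hmin\geq cK$.
\item If $r\leq4$, uniform interleavers give $\Pr(\hmin\leq\delta K)\leq C\sqrt\delta$ for all $\delta\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from Proposition~\ref{prop:upper}. Whenever $7\nmid r$, the first admissibility condition holds with $R=7r$. For $r\in\{8,9,10\}$, Lemma~\ref{lem:classes} gives $\mu=(10/r-1)K+O(1)$. Hence, $\kappa_2\geq cK$, and Proposition~\ref{prop:lower} applies.

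For $r\leq4$, the parity word \eqref{eq:pair} begins with four consecutive ones, so it meets $H$ and $\kappa_2=0$. The type I ensemble is then the uniform ensemble, and Lemma~\ref{lem:stop} applies with $T=1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For terminated rate-$1/3$ 3D-TCs with the encoders of Section~\ref{sec:scheme}, we showed that asymptotically good codes of fixed permeability rate exist if and only if $\lambda>1/(2^\nu+2)$. The same value governs the stopping distance. It also separates logarithmic from superpolylogarithmic growth of the best minimum AWGN pseudoweight. At the threshold, the best distances grow as $K^{1/3+o(1)}$.

The logarithmic gaps in Theorem~\ref{thm:window} remain open, and we do not claim that the pseudoweight bound is tight. The results are asymptotic, with unoptimized constants. We have not analyzed the waterfall performance of the structured ensemble.

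\appendices

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Take a maximal collection of disjoint pairs of members that agree in at least two coordinates. A pair that agrees in all three is an even cover, so assume that there is none. Each pair then defines an edge between its two values in the remaining coordinate. If there are at least $6n$ pairs, this multigraph on $3n$ vertices has a cycle of length $O(\ln n)$, and the pairs along the cycle form an even cover.

Otherwise, delete the pairs. At least $(\Delta-12)n$ members remain, and any two agree in at most one coordinate. Put $q=\lfloor\Delta/3\rfloor$. For $\Delta\geq36$, we can select $n$ disjoint \emph{stars}, each consisting of $q$ members with a common third coordinate. Let $U$ be the disjoint union of the ranges of the first two coordinates, so that $|U|=2n$. The members of a star give $q$ disjoint $2$-subsets of $U$.

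Set
\[
r=\left\lceil2048\,nq^{-2}\log_2q\right\rceil+1\quad\text{and}\quad\ell=\lfloor4r\log_2q\rfloor.
\]
Since $q\leq n/9$, for large $\Delta_0$ we have $qr\leq n/2$ and $\binom{2n}{r}\leq(2\mathrm eq^2)^r<2^\ell$.

A star is \emph{active} at an $r$-subset $S$ of $U$ if $S$ contains exactly two of its $2q$ points and these lie in different members. Replacing each of the two by the other point of its member gives a set $S'$. The star is active at $S'$ as well, and the same operation returns $S$. Join $S$ and $S'$ by an edge labeled by the star. In the resulting multigraph, each star labels at most one edge at each vertex.

A star has $2q(q-1)\geq q^2$ pairs of points in different members. A uniform $S$ contains a given pair with probability at least $r^2/(8n^2)$. Given this, it contains a further point of the star with probability at most $qr/n\leq1/2$. The average degree is therefore at least $q^2r^2/(16n)$, and some subgraph has minimum degree
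\[
\delta\geq q^2r^2/(32n)\geq16\ell.
\]

Run the simple random walk on this subgraph for $2\ell$ steps. Its transition matrix has real eigenvalues, one of which is $1$, so the $2\ell$th power has trace at least $1$. Hence, from some starting vertex, the walk is closed with probability greater than $2^{-\ell}$.

Each step uses two distinct members with equal third coordinates. In a closed walk, the members used an odd number of times therefore form an even cover of size at most $4\ell$, unless there are none. If there are none, every star that is used is used at least twice, so at least $\ell$ steps reuse an earlier star. Given the past, a step does so with probability at most $2\ell/\delta\leq1/8$. The probability of at least $\ell$ such steps is at most $\binom{2\ell}{\ell}8^{-\ell}\leq2^{-\ell}$.

Thus, some closed walk yields an even cover. Its size is at most $4\ell=O(\ln q+nq^{-2}\ln^2q)$, as required.

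\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Use $\Pi$ to regard the links of both encoders as the edges of a multigraph on the $K$ information bits. The total length of all links is at most $2PK$.

Let $E$ be a nonempty set of links in which every vertex has even degree. The endpoints of its $\Ca$-links and the endpoints of its $\Cb$-links have the same sum $\mathbf u$ modulo $2$. This sum is nonzero, because the links of one encoder form a forest. By \eqref{eq:pair}, the input $\mathbf u$ terminates both outer encoders, and the weight of $\mathbf u$ and of both parity words is at most a constant times the total length of $E$. The hidden word is the sum, over the links of $E$, of the indicator vectors of their cutting positions. In particular, every cycle of free links gives a nonzero codeword.

Let $k_0$ be the number of components of the graph of free links, including isolated vertices, and let $\zeta=n_0-K+k_0$ be its cyclomatic number. Bollob\'as and Szemer\'edi \cite{bol02} proved that a graph with $v$ vertices and $v+k$ edges, $k\geq2$, has a cycle of length $O(\frac{v+k}{k}\ln k)$. Replace each free link by a path of its length, and identify one vertex from each component into a single vertex. This creates no new cycle, and gives a graph with at most $2PK$ edges and $k=\zeta-1$. Hence,
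\begin{equation}\label{eq:cyc}
\dmin\leq C(K/\zeta)\ln K\quad\text{if }\zeta\geq3.
\end{equation}

1) By \eqref{eq:n0}, $\zeta\geq|\eps|K-2P$. If $|\eps|K\geq4P$, the claim follows from \eqref{eq:cyc}. Otherwise, it follows from $\dmin\leq3K$.

2) By \eqref{eq:cyc}, we may assume that $\zeta\leq K/T$. Then, $n_0\leq K+K/T$, and \eqref{eq:n0} gives
\[
k_0\leq\eps K+2P+\zeta\leq3K/T.
\]
Take $T_0\geq16$. Since $\theta\geq3$ and $\eps\leq1/8$, we have $(\theta+1)\Nc\leq3K/2$. By \eqref{eq:n1},
\[
n_1\geq K/2-2K/T-4P\geq K/4.
\]
Fewer than $K/8$ links are longer than $16P$. We can therefore select $\lceil K/8\rceil$ links that are cut exactly once and have length at most $16P$.

In each component of the graph of free links, walk around a spanning tree, traversing each of its links twice. Record for every vertex the length $x$ traveled at its first visit, and divide the component into \emph{cells} according to $\lfloor x/T\rfloor$. Altogether, there are at most $n=\lceil(4P+3)K/T\rceil$ cells. Any two vertices in a cell are joined by a path of free links of length at most $T$. Also divide the even input times of the patch, and likewise the odd ones, into \emph{patch cells} of $T$ consecutive elements, the last of which may be shorter. There are at most $n$ patch cells.

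To a selected link $(t,t')$, assign the triple consisting of the cell of $t$, the cell of $t'$, and the patch cell that receives its cutting bit. The number of triples is $\Delta n$ with $\Delta=\Theta(T)$. For large $T_0$, Lemma~\ref{lem:cover} gives an even cover of size
\[
k\leq C\left(\ln K+KT^{-3}\ln^2T\right).
\]

Pair up the left endpoints of these $k$ links within cells, and do the same for the right endpoints. Join each pair by a path of free links of length at most $T$. The sum modulo $2$ of these paths and the $k$ links is a set $E$ with even degrees and total length at most $k(T+16P)$. It is nonempty, since it contains the $k$ cut links.

The corresponding hidden word has even weight in every patch cell. It therefore terminates the patch, and the patch output is confined to at most $k$ patch cells. We obtain a nonzero codeword of weight $O(kT)$, which proves the claim.

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

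We begin with a counting estimate and two properties of pseudocodewords. All three are used again in Appendix~\ref{app:pseudo}.

The \emph{groups} of a set of items are its components when items at trellis distance at most $4R$ are joined. An \emph{arrangement} of $n$ items is a partition of them into $k'$ nonempty sequences. It has $\ell=n-k'$ \emph{steps}, which are the pairs $(\alpha,\beta)$ of consecutive terms. The \emph{size} of a step is the distance in $B$ from $\varphi(\alpha)$ to $\varphi(\beta)$.

\begin{lemma}\label{lem:count}
Let $\mathcal D$ be a set of vectors of $\ell$ integers from $[0,h]$, invariant under permutations of the coordinates. The expected number of sets of $n$ items that have $k$ groups and admit an arrangement with step sizes in $\mathcal D$ is at most
\[
(CZ(h))^n\,|\mathcal D|\,(n/K)^{\ell-k}.
\]
\end{lemma}
\begin{IEEEproof}
For distinct items $\alpha_1,\dots,\alpha_n$ and any nodes $v_1,\dots,v_n$,
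\begin{equation}\label{eq:spread}
\Pr\bigl(\varphi(\alpha_i)=v_i\text{ for all }i\bigr)\leq(C/K)^n.
\end{equation}
Indeed, given the earlier stages, each nonempty random stage of the construction fills its places by sampling without replacement from a pool of $M\geq cK$ items. The probability that $j$ given places receive $j$ given items is at most $(M-j)!/M!\leq(\mathrm e/M)^j$. A node offers at most $R$ places in each stage. Multiplying over the stages gives \eqref{eq:spread}.

There are at most $4K$ items, and at most two at each location of an encoder. Order them by encoder and location. A set with $k$ groups is determined by the first item of each group, the group sizes, and $n-k$ bounded increments. The number of such sets is at most
\[
\binom{4K}{k}C^n\leq(4\mathrm eC)^n(K/n)^k
\]
where we used $n^k/k!\leq\mathrm e^n$.

A given set has at most $2^nn!/k'!\leq2^nn^\ell$ arrangements into $k'=n-\ell$ sequences. For each arrangement, at most $(3K)^{k'}|\mathcal D|Z(h)^\ell$ assignments of nodes have step sizes in $\mathcal D$. Multiplying these counts by \eqref{eq:spread} proves the lemma.
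\end{IEEEproof}

Now, fix a nonzero pseudocodeword $\bom$ and three combinations of constituent codewords that produce it. The edges of $\Sigma$ correspond to distinct transmitted bits, so each edge $e$ has a \emph{value} $\omega_e$. For an item $\alpha$, let $z_\alpha$ be the total coefficient of the codewords of its outer encoder whose trace contains $\alpha$. For a hidden bit, this is simply the value of that bit.
\begin{itemize}
\item[(P1)] Among $z_\alpha$ and the values of the edges at $\alpha$, each number is at most the sum of the others.
\item[(P2)] The sum of $z_\beta$ over the items $\beta\neq\alpha$ within trellis distance $2R$ of $\alpha$ is at least $2z_\alpha$.
\end{itemize}
For a class, (P1) holds because in every outer codeword the inputs in the class, together with the indicator that the class is odd, contain an even number of ones. For a hidden bit, it holds because in every patch codeword the $j$th input and the outputs at times $j-2$ and $j$ contain an even number of ones. Property (P2) follows from Lemma~\ref{lem:trace} by summing over codewords.

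Suppose that $\bom$ has support size at most $h$. The edges of positive value form a subgraph $F$ of $\Sigma$ with at most $h$ edges. It is nonempty, since otherwise all information values, and hence all of $\bom$, would vanish. By the girth assumption, $F$ is a forest.

Let $X=\{\alpha:z_\alpha>0\}$ and $n=|X|$. By (P1), $X$ consists of endpoints of edges of $F$ and contains every leaf of $F$. Thus, $n\leq2h$, and each tree of $F$ contains at least two items of $X$. List these items in the order of first visit along a walk around the tree. This gives an arrangement of $X$ with $\ell\geq n/2$ steps, each of size at most $h$ and of total size at most $2h$.

The set $X$ is a union of traces. By Lemma~\ref{lem:trace}, each of its $k$ groups contains at least three items and at least two classes. Hence, $n\geq3$, $k\leq n/3$, and $X$ contains at least $2k$ classes. A tree of $F$ contains only classes or only hidden bits, so at least $k$ steps join two classes. These steps have size at most $T$.

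Let $\mathcal D$ consist of the vectors with entries in $[0,h]$, sum at most $2h$, and at least $k$ entries at most $T$. Since $\ell\leq n\leq2h$,
\[
|\mathcal D|\leq2^\ell(T+1)^k\frac{(4h)^{\ell-k}}{(\ell-k)!}\leq C^nT^k(h/n)^{\ell-k}.
\]
By Lemma~\ref{lem:count}, the probability that such a set $X$ exists with given $n$, $k$, and $\ell$ is at most
\[
(CZ(h))^nT^k(h/K)^{\ell-k}\leq(CZ(h))^nT^{n/3}(h/K)^{n/6}.
\]
Summing over the at most $n^2$ pairs $(k,\ell)$ and over $n\geq3$ proves Lemma~\ref{lem:stop}.

\section{Proof of Lemma~\ref{lem:pseudo}}\label{app:pseudo}

Put $L=\lceil\exp(\sqrt{\ln K})\rceil$ and $\eta=1/(200\ln L)$. For a set $X$ of items, let $k(X)$ be its number of groups. Let $k'(X)$ be its number of components when items at distance at most $2L$ in $\Sigma$ are joined. We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:expand}
k(X)+k'(X)\geq0.9|X|\quad\text{whenever }|X|\leq K^{1/4}.
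\end{equation}
Let $n=|X|$. Walking around a spanning tree of each of the $k'$ components gives an arrangement with $\ell=n-k'$ steps, of total size at most $4Ln\leq K^{1/3}$. There are at most $(5Ln)^\ell/\ell!\leq(5\mathrm eL)^n$ such vectors of step sizes. If \eqref{eq:expand} fails, then $\ell-k>n/10$. By Lemma~\ref{lem:count}, the probability of a failure is at most $\sum_{n\geq1}(CLK^{-3/40})^n=o(1)$.

Assume \eqref{eq:expand}. Let $\bom$ be a pseudocodeword scaled so that $\|\bom\|_\infty=1$, and put $W=\|\bom\|_1$. Its AWGN pseudoweight is at least $W$, since $\|\bom\|_2^2\leq W$. Suppose that $W\leq L^{1/2000}$. We derive a contradiction by bounding
\[
S=\sum_\alpha z_\alpha^{1+\eta}
\]
from both sides. We repeatedly use the fact that $m$ nonnegative numbers with sum at least $x$ have $(1+\eta)$th powers summing to at least $m^{-\eta}x^{1+\eta}$.

Let $N(\alpha)$ be the ball of radius $L$ around $\alpha$ in $\Sigma$. By the hypotheses, it induces a tree with at most $CL$ vertices. Let $W_\alpha$ be the total value of the edges of this tree. For some $\rho<L$, the edges between depths $\rho$ and $\rho+1$ have total value at most $W_\alpha/L$. Applying (P1) successively at depths $0,\dots,\rho$ gives
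\begin{align}
z_\alpha&\leq\sum_{\beta\in N(\alpha)\setminus\{\alpha\}}z_\beta+W_\alpha/L\label{eq:ball}\\
\omega_e&\leq\sum_{\beta\in N(\alpha)}z_\beta+W_\alpha/L\label{eq:edge}
\end{align}
where $e$ is any edge at $\alpha$. For \eqref{eq:edge}, we expand only away from $e$.

\emph{Lower bound on $S$:} Some edge has value at least $c$. This is clear if a coordinate of $\bom$ equal to $1$ is an information bit or a patch output. Otherwise, it is an outer parity bit, say at position $j$. By ($*$), every outer codeword with a parity one at $j$ has an input one or a hidden one in $[j-R,j]$. Hence, some information bit or hidden bit has value at least $1/(2R+2)$. In the latter case, (P1) gives an adjacent edge of at least half that value.

By \eqref{eq:edge}, some ball has $\sum z_\beta\geq c-W/L\geq c/2$. Since $(CL)^{-\eta}\to\mathrm e^{-1/200}$, it follows that $S$ is bounded below by a positive constant.

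\emph{Upper bound on $S$:} Order the items by $z$, breaking ties arbitrarily. An item is a \emph{skeleton peak} if it is the largest within distance $2L$ in $\Sigma$. It is a \emph{trellis peak} if it is the largest within trellis distance $4R$. Let $S_1$ and $S_2$ be the sums of $z_\alpha^{1+\eta}$ over the skeleton peaks and the trellis peaks, respectively.

The balls $N(\alpha)$ of distinct skeleton peaks are disjoint. Hence, the peaks with $z_\alpha<100W_\alpha/L$ have $\sum z_\alpha\leq100W/L<1$, and they contribute at most $100W/L$ to $S_1$. For any other skeleton peak, \eqref{eq:ball} gives
\begin{align*}
\sum_{\beta\in N(\alpha)\setminus\{\alpha\}}z_\beta^{1+\eta}&\geq(CL)^{-\eta}(0.99z_\alpha)^{1+\eta}\\
&\geq0.98z_\alpha^{1+\eta}.
\end{align*}
Therefore, $S_1\leq S/1.98+100W/L$.

Similarly, the trellis neighborhoods of radius $2R$ of distinct trellis peaks are disjoint and have bounded size. By (P2), the other items in the neighborhood of a peak $\alpha$ contribute at least $1.98z_\alpha^{1+\eta}$ to $S$. Thus, $S_2\leq S/2.98$, and
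\begin{equation}\label{eq:peaks}
S_1+S_2\leq0.85S+100W/L.
\end{equation}

Let $X_\tau=\{\alpha:z_\alpha>\tau\}$. By (P1), $\sum_\alpha z_\alpha\leq2W$. Hence, \eqref{eq:expand} applies to $X_\tau$ for all $\tau\geq\tau_0=2WK^{-1/4}$. The largest item of each group of $X_\tau$ is a trellis peak, and the largest item of each of its $k'(X_\tau)$ components is a skeleton peak. Multiplying \eqref{eq:expand} by $(1+\eta)\tau^\eta$ and integrating over $\tau\geq\tau_0$, we obtain
\begin{align*}
S_1+S_2&\geq0.9\Bigl(S-\sum_\alpha\min\{z_\alpha,\tau_0\}^{1+\eta}\Bigr)\\
&\geq0.9S-2W\tau_0^\eta.
\end{align*}
Together with \eqref{eq:peaks}, this gives $S\leq2000W/L+40W\tau_0^\eta$. Finally,
\[
\tau_0^\eta\leq K^{-\eta/5}=L^{-1/1000+o(1)}
\]
so $S=o(1)$, contradicting the lower bound. Hence, $\wmin>L^{1/2000}$, which proves the lemma.

\end{document}
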